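# The Ben-Israel Iteration for Analytic Least Squares Problems: Singular Solutions with Nonzero Residual and Solutions of Minimum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs [5] proved that the limit points of the Ben-Israel iteration $x_{k+1}=x_k-t_kF'(x_k)^+F(x_k)$ are least squares solutions when $F'$ has constant rank, and observed that the iteration does not select the solution of minimum norm. For real analytic $F$ we extend the first result and remove the second defect. We prove local convergence of the whole sequence, with steplengths in a fixed interval and small summable errors, in three cases. In the first, $F'$ has constant rank. In the second, the rank may vary, the nonzero singular values coincide (as when the rank is at most one), and a curvature bound holds which admits large residuals. In the third, $F'$ is arbitrary, the generalized inverse is truncated, and a small residual condition holds. In each case a slowly vanishing correction makes the iteration converge to a local minimum norm solution when started near one. That solution need not be isolated or nondegenerate.

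**I. Introduction.** Let $F:D\subset R^n\to R^m$ with $D$ open, and put $\Phi=\frac12\|F\|^2$, where $\|\cdot\|$ is the Euclidean norm. By a *least squares solution* we mean a local minimizer $x^*$ of $\Phi$. It satisfies

$$(1.1)\qquad \nabla\Phi(x)=F'(x)^TF(x)=0.$$

For rank deficient problems, Ben-Israel [3] introduced the iteration which, with steplengths $t_k$, reads

$$(1.2)\qquad x_{k+1}=x_k-t_kF'(x_k)^+F(x_k).$$

Boggs [5, Theorems 3.2 and 3.3] analyzed (1.2) with the Lyapunov function $\Phi-\Phi(x^*)$. He assumed that $F'$ has constant rank, that $\nabla\Phi$ is Lipschitz continuous and that the solution set is bounded. For small steplengths and starting points near that set, he concluded that every limit point is a solution. To obtain the solution of minimum norm he proposed

$$(1.3)\qquad x_{k+1}=x_k-F'(x_k)^+F(x_k)-\bigl(I-F'(x_k)^+F'(x_k)\bigr)x_k,$$

and left the nonlinear case open.

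Both questions have been studied since. Dedieu and Kim [9] and Xu and Li [18] give quantitative theorems for constant rank. For analytic $F$ of constant rank, convergence of the whole sequence (1.2) follows from the theorem of Absil, Mahony and Andrews [1] on descent methods. Zeng [19] truncates $F'$ to a fixed rank and proves quadratic convergence at zeros where the solution set is a manifold of dimension equal to the nullity of $F'$. Ahookhosh et al. [2] treat more singular zeros, but for the Levenberg-Marquardt method. Variants of (1.3) are studied by Eriksson et al. [11], Campbell, Kunkel and Bobinyec [6], and Pes and Rodriguez [16]. The convergence proofs for these variants that we know assume constant rank and a nondegenerate minimum norm solution.

We consider real analytic $F$ and the iteration

$$(1.4)\qquad x_{k+1}=x_k-t_kG(x_k)-s_kM(x_k)^{-1}x_k+\epsilon_k .$$

Here $G$ is the Ben-Israel direction, truncated in case (c) below, $M$ is an explicit positive definite matrix, and $\epsilon_k$ is an error. Write $P=F'F'^+$. Our cases are the following, each assumed near $x^*$:

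(a) $F'$ has constant rank;

(b) at each point the nonzero singular values of $F'$ coincide, and $\|PF\|^2\le2\kappa(\Phi-\Phi(x^*))$ for some $\kappa$;

(c) $F'$ is arbitrary, and $\|PF(x^*)\|\le\eta\|F-F(x^*)\|$ with $\eta$ below an explicit bound.

In (b) and (c) the rank may drop at a solution with nonzero residual. In all three cases we show that, for $s_k=0$, an explicit range of steplengths and small summable errors, a sequence started near $x^*$ converges to a least squares solution. If $x^*$ is a local minimum norm solution, the choice $s_k=s/(k+1)$ with small $s>0$ makes the limit one too. The price, compared with [5], is analyticity, which cannot be replaced by $C^\infty$ smoothness once the rank varies. The results are local, and we prove no rates.

Where the rank varies, $\Phi$ need not decrease along the iteration, so a different Lyapunov function is needed. In Section II we construct one that vanishes at a single prescribed solution, and derive a general convergence theorem. In Section III we apply it to (1.4).

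**II. Lyapunov Stability.** For a scalar or vector $h$ put

$$\ell(h)=h\log\frac1{\|h\|},\qquad \lambda(h)=\tfrac12\|h\|^2\log\frac1{\|h\|},\qquad \ell(0)=0,\quad\lambda(0)=0 .$$

The derivative of a monomial $g$ along the vector field $(\ell(x_1),\dots,\ell(x_n))$ is exactly $\ell(g)$. We seek a function whose gradient acts in nearly this way on any given analytic functions. The letter $C$ denotes constants which may change from line to line, but which never depend on the points considered or on their number.

We need two elementary estimates. For $h,a,b\in R^N$,

$$(2.1)\qquad \|(\ell(h_1),\dots,\ell(h_N))-\ell(h)\|\le\sqrt N\,\|h\|,$$

$$(2.2)\qquad |\lambda(a+b)-\lambda(a)-\ell(a)^Tb-\lambda(b)|\le2\|b\|(\|a\|+\|b\|).$$

The first follows from $|h_i|\log(\|h\|/|h_i|)\le\|h\|$. In the second, both sides are homogeneous of degree two in $(a,b)$, because the logarithms of the scale factor cancel. When $\|a\|+\|b\|=1$, each of $|\lambda(a+b)-\lambda(a)|$, $|\ell(a)^Tb|$ and $\lambda(b)$ is at most $\|b\|/2$.

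We say *definable* for globally subanalytic. A function analytic near a closed ball is definable on that ball, and sets described from definable sets by first order formulas are definable. We use the following facts; for (F1)–(F3) see van den Dries and Miller [10].

(F1) Given finitely many definable sets and maps, there is a finite partition into definable $C^2$ cells, compatible with the sets, on which the maps are $C^2$. An element can be chosen definably from each member of a definable family of nonempty sets.

(F2) If $A\neq\emptyset$ is definable, then $\dim(\bar A\setminus A)<\dim A$.

(F3) A definable function of one variable is bounded by a polynomial near $+\infty$.

(F4) A compact definable set in $R^q$ is the image of a compact analytic manifold under an analytic map $\phi$ such that, in suitable local coordinates about each point, every component of $\phi$ is either zero or a monomial times a nowhere vanishing analytic function [4, Theorem 0.1 and Corollary 4.9].

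(F5) If $f,g$ are continuous definable functions on a compact set and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^\alpha$ for some $\alpha>0$ [4, Theorem 6.4].

(F6) If $M(x)$ is symmetric, positive definite and analytic near $x^*$, there is an analytic embedding $\iota$ of a neighborhood of $x^*$ in some $R^N$ with $\iota'^T\iota'=M$ (the Janet-Cartan theorem [7]).

**LEMMA 2.1.** *Let $g$ be a definable function on an open set $U\subset R^d$. There are a constant $C$ and a closed definable set $E\supset\partial U$ of dimension less than $d$ such that $g$ is $C^1$ on $U\setminus E$ and*

$$\rho\,|\partial_ig(z)|\le C|g(z)|$$

*whenever the segment with center $z$ and half-length $\rho$ parallel to the $i$th axis lies in $U\setminus E$.*

*Proof.* By (F1), choose $E$ so that on each component of $U\setminus E$ the function $g$ is $C^2$ and either vanishes identically or has no zeros. In the latter case arrange also that each $h_i=\partial_ig/g$ and each $\partial_ih_i$ has constant sign or vanishes identically.

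Then $|h_i|$ is monotone on the segment, so $|h_i|\ge|h_i(z)|$ on one half of it. The ratio $R(z,\rho)$ of the largest to the smallest value of $|g|$ on the segment is therefore at least $\exp(\rho|h_i(z)|)$. If $\rho|h_i(z)|$ were unbounded, then $T\mapsto\inf\{R(z,\rho):\rho|h_i(z)|\ge T\}$ would be a finite definable function no smaller than $\exp T$. This contradicts (F3). ∎

**LEMMA 2.2.** *Let $A\subset R^q$ be bounded and definable. There is a constant $C$ such that for each $p\in A$ there is a $C^1$ curve $\gamma$ in $A$ with $\gamma(0)=p$ and $|\gamma_i'(0)-\ell(p_i)|\le C|p_i|$ for all $i$.*

*Proof.* We use induction on $\dim A$; for a finite set, constant curves suffice. Apply (F4) to $\bar A$, and cover the manifold by finitely many compact boxes lying inside charts of the kind described there. Write $p=\phi(z)$ with $z$ in one of the boxes, and put $\zeta_j=\ell(z_j)$ and $\gamma(\tau)=\phi(z+\tau\zeta)$.

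Components of $\phi$ that vanish identically need no argument, so let $\phi_i=z^\alpha u(z)$ with $u$ nowhere zero. If $p_i=0$, some $z_j$ with $\alpha_j>0$ vanishes. Then $\zeta_j=0$ and $\gamma_i\equiv0$. Otherwise

$$\gamma_i'(0)=p_i\Bigl(\log\frac1{|p_i|}+\log|u(z)|+\frac{u'(z)\zeta}{u(z)}\Bigr),$$

and the last two terms in parentheses are bounded on the box.

The curve lies in $\bar A$. It lies in $A$ for small $|\tau|$ unless $p$ belongs to the closure of $\bar A\setminus A$. By (F2) such points of $A$ form a set of lower dimension, to which the induction hypothesis applies. ∎

Now fix an infinite compact definable set $K\subset R^N$.

*Definition 2.3.* A *test system* $\mathcal G$ consists of a finite partition of $K$ into definable $C^1$ submanifolds, called strata, and a finite family of bounded definable functions $g$ on $K$. The functions are $C^1$ on each stratum and include the $N$ coordinates. Let $T_x$ be the tangent space of the stratum through $x$, and put

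$$\Sigma(x)=\{a\in T_x:\ |dg(x)a|\le|g(x)|\text{ for all }g\}.$$

An *Euler field* is a map $x\mapsto v(x)\in T_x$, not necessarily continuous, such that

$$(2.3)\qquad |dg(x)v(x)-\ell(g(x))|\le C|g(x)|\quad\text{for all }x\text{ and }g.$$

For $x,y\in K$ we set

$$\omega(x,y)=v(x)^T(y-x)+\lambda(y-x),\qquad \mu(x,y)=\max_{a\in\Sigma(x)}a^T(y-x)+\|y-x\|^2 .$$

The set $\Sigma(x)$ is compact, convex and symmetric, and lies in the ball of radius $\|x\|$. Euler fields are bounded. They exist by Lemma 2.2, applied to the image of each stratum under the map whose components are the functions $g$. Two vectors of $T_x$ satisfying (2.3) differ by an element of $C\Sigma(x)$, so changing the Euler field changes $\omega$ by at most $C\mu$.

The next lemma compares these objects at different points. Let $\mathcal B$ be the closed unit ball and put $Q(p,x)=\Sigma(x)+\|x-p\|\mathcal B$. Primes mark the objects belonging to a second test system.

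**LEMMA 2.4.** *Given $\mathcal G$ and an Euler field $v$, there is a test system $\mathcal G'$ with an Euler field $v'$ such that, for all $p,x\in K$,*

$$(2.4)\qquad \Sigma'(p)\subset CQ(p,x),\qquad v'(p)+\ell(x-p)-v(x)\in CQ(p,x).$$

*Proof.* For $x\ne p$ let $\|\cdot\|_{p,x}$ be the norm with unit ball $Q(p,x)$, and let $n_p(a)=\sup_{x\ne p}\|a\|_{p,x}$.

We begin with an observation. Let $y$ be a $C^1$ map from a submanifold $S\subset K$ into one stratum of $\mathcal G$, with $y(p)\ne p$. Call the functions $g\circ y$ and the components of $y-\mathrm{id}$ the functions *attached* to $y$. If $a$ is tangent to $S$ at $p$ and $|df(p)a|\le C|f(p)|$ for every attached $f$, then

$$(2.5)\qquad \|a\|_{p,y(p)}\le C.$$

Indeed, $dy(p)a\in C\Sigma(y(p))$ and $\|a-dy(p)a\|\le C\|y(p)-p\|$.

Next let $S\subset K$ be a definable $C^1$ submanifold of dimension $d\ge1$. We claim that $n_p$ is finite on the tangent space of $S$ at $p$, for all $p$ outside a definable set of dimension less than $d$. If not, the exceptional set contains an open piece of $S$, which we identify by a definable chart with an open box $U\subset R^d$. For $p\in U$ and $0<\tau<1$, choose definably a tangent vector $a(p)$ and a point $y(p,\tau)\in K\setminus\{p\}$ with

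$$\|a(p)\|_{p,y(p,\tau)}>1/\tau.$$

Apply Lemma 2.1 on $U\times(0,1)$ to the functions attached to $y$. Take a common exceptional set $E$, enlarged so that off $E$ the map $y$ locally takes values in one stratum.

By (F2), the closure of $E\cap(U\times(0,1))$ meets $U\times\{0\}$ in dimension less than $d$. Hence it misses a neighborhood of some point $(p_0,0)$. For small $\tau$, Lemma 2.1 then bounds the $p$-derivatives of each attached $f$ at $(p_0,\tau)$ by $C|f(p_0,\tau)|$, with $C$ independent of $\tau$. By (2.5), $\|a(p_0)\|_{p_0,y(p_0,\tau)}$ is bounded as $\tau\to0$. This contradiction proves the claim.

Applying the claim in decreasing dimensions, we obtain a refinement of the partition such that $n_p$ is finite on the tangent space $T$ at every $p$. Fix $p$, and consider the linear forms on $T$ that are dominated by at least one of the norms $\|\cdot\|_{p,x}$. They form a bounded set which spans the dual of $T$. Choose among them a basis whose determinant has modulus at least half the supremum. By Cramer's rule, all the forms have coefficients of modulus at most $2$ in this basis. Thus there are $y_1(p),\dots,y_N(p)\in K\setminus\{p\}$ with

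$$n_p(a)\le2\sum_j\|a\|_{p,y_j(p)},\qquad a\in T.$$

Choose the $y_j$ definably. Refine the partition again, so that each $y_j$ is $C^1$ on each new stratum and maps it into one stratum of $\mathcal G$. Adjoin the functions attached to the $y_j$ to those of $\mathcal G$, and call the result $\mathcal G'$. By (2.5), $n_p\le2N$ on $\Sigma'(p)$. Also $\Sigma'(p)\subset\Sigma(p)$, which covers $x=p$. This proves the first part of (2.4).

For the second part, let $S'$ and $S$ be strata of $\mathcal G'$ and $\mathcal G$. Apply Lemma 2.2 to the image of $S'\times S$ under the map whose components are all the $g'(p)$, all the $g(x)$, and $x-p$. Using (2.1), we obtain $w'\in T'_p$ and $w\in T_x$, satisfying (2.3) for their respective systems, with

$$\|w-w'-\ell(x-p)\|\le C\|x-p\|.$$

Let $v'$ be any Euler field for $\mathcal G'$. In the identity

$$v'(p)+\ell(x-p)-v(x)=(v'(p)-w')+(w'+\ell(x-p)-w)+(w-v(x)),$$

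the three terms lie in $C\Sigma'(p)$, $C\|x-p\|\mathcal B$ and $C\Sigma(x)$. The first part of (2.4) completes the proof. ∎

For $d\ge1$, a *$d$-sheet* is the image of a map $\chi(z)=z+\phi(z)$, where $z$ ranges over a bounded open subset $U$ of a $d$-dimensional subspace $V$, and $\phi:U\to V^\perp$ is definable and $C^1$ with $\|\phi'\|\le\frac12$. A $0$-sheet is a point.

Every bounded definable set of dimension $d$ is a union of finitely many $d$-sheets and a definable set of lower dimension. To see this, use (F1) to reduce to a manifold whose tangent spaces are graphs of linear maps of norm at most $\frac12$ over one subspace $V$. Its projection to $V$ has finite fibers, and a cell decomposition in coordinates adapted to $V$ yields the sheets.

**LEMMA 2.5.** *Let $\mathcal G$ be a test system and $S\subset K$ a $d$-sheet, $d\ge1$. There is a nonempty definable set $E\subset K$ of dimension less than $d$ such that*

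$$\operatorname{dist}(x,E)\,\|y-x\|\le C\mu(x,y)\quad\text{for all }x,y\in S.$$

*Proof.* Apply Lemma 2.1 to all the functions $g\circ\chi$. Take a common exceptional set $E_0$, enlarged so that $\chi$ maps each component of $U\setminus E_0$ into one stratum. Put $E=\bar S\setminus\chi(U\setminus E_0)$. By (F2), $\dim E<d$.

Let $x=\chi(z)\notin E$ and $\delta=\operatorname{dist}(z,E_0)$. The open ball of radius $\delta$ about $z$ lies in $U\setminus E_0$. Following $\chi$ along a radius ending in $E_0$, we reach in the limit a point of $E$, so $\operatorname{dist}(x,E)\le2\delta$. By Lemma 2.1, $\delta\chi'(z)\xi\in C\Sigma(x)$ for each unit vector $\xi\in V$.

Let $y=\chi(\tilde z)\ne x$. If $\|\tilde z-z\|\ge\delta$, then $\mu(x,y)\ge\|y-x\|^2\ge\delta\|y-x\|$. Otherwise $\|\phi(\tilde z)-\phi(z)\|\le\frac12\|\tilde z-z\|$. Taking $\xi$ in the direction of $\tilde z-z$, we get

$$(\chi'(z)\xi)^T(y-x)\ge\tfrac34\|\tilde z-z\|\ge\tfrac12\|y-x\|.$$

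In both cases $\delta\|y-x\|\le C\mu(x,y)$. ∎

We come to the main step of the construction.

**LEMMA 2.6.** *For every test system and Euler field there is a constant $C$ such that every closed chain $x_0,x_1,\dots,x_J=x_0$ in $K$, of any length, satisfies*

$$(2.6)\qquad \sum_{k<J}\bigl[\omega(x_k,x_{k+1})+C\mu(x_k,x_{k+1})\bigr]\ge0 .$$

*Proof.* Call $X\subset K$ *balanced* if the assertion holds for chains in $X$, for all test systems. The choice of Euler field is immaterial. We show, by induction on $d$ and then on $j$, that a union $X$ of $j$ $d$-sheets and a definable set of dimension less than $d$ is balanced. Sets with at most one point are balanced, and the case $j=0$ is covered by the induction on $d$.

In the remaining cases write $X=S\cup X_1$, where $S$ is one of the sheets and $X_1$ is the union of the other pieces. Fix $\mathcal G$. Let $E$ be given by Lemma 2.5, or be empty if $d=0$, and let $Y$ be the closure of $X_1\cup E$. Then $Y$ is nonempty and compact, and it is balanced by (F2) and the induction hypothesis. With $\rho(x)=\operatorname{dist}(x,Y)$ we have

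$$(2.7)\qquad \rho(x)\|y-x\|\le C\mu(x,y),\qquad x,y\in X .$$

This is clear if $x\in Y$, $y\in Y$ or $x=y$. Otherwise it is Lemma 2.5.

Refine the partition of $\mathcal G$ so that $Y$ is a union of strata, and call the result $\mathcal G_1$. Then $\mu_1\le\mu$. We take for $v$ an Euler field of $\mathcal G_1$; it is also one of $\mathcal G$. For each $x$ fix a nearest point $\bar x\in Y$. Since $x-\bar x$ is orthogonal to the stratum of $\mathcal G_1$ through $\bar x$,

$$(2.8)\qquad \omega(\bar x,x)=\lambda(x-\bar x),\qquad \mu_1(\bar x,x)=\rho(x)^2 .$$

Let $\mathcal G'$ and $v'$ be given by Lemma 2.4 for $\mathcal G_1$. Let $C_1$ be a constant for which (2.6) holds on $Y$ with $\omega'$ and $\mu'$. For $b\in K$ and $a\in\Sigma'(b)$ consider

$$u(y)=\omega'(b,y)+C_1\bigl(a^T(y-b)+\|y-b\|^2\bigr).$$

By (2.2),

$$u(y)-u(x)-\omega(x,y)=\bigl[v'(b)+\ell(x-b)-v(x)+C_1a\bigr]^T(y-x)+O\bigl(\|y-x\|(\|x-b\|+\|y-x\|)\bigr).$$

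Hence (2.4) gives, uniformly in $a$ and $b$,

$$(2.9)\qquad |u(y)-u(x)-\omega(x,y)|\le C\bigl[\mu_1(x,y)+\|x-b\|\,\|y-x\|\bigr].$$

Now cut a closed chain in $X$ into consecutive blocks. A block starting at $p$ ends at the first later point $q$ with $\|q-p\|>\rho(p)/2$, and is then called *complete*. If there is no such point, it ends at $q=x_J$. Every point $x_k$ of the block before its end satisfies

$$\|x_k-p\|\le\rho(p)/2\le\rho(x_k),\qquad \|x_k-\bar p\|\le3\rho(x_k).$$

Write $\Omega$ and $\Gamma$ for the sums of $\omega$ and $\mu$ over the steps of the block. Take $b=\bar p$, and let $a$ maximize $a^T(\bar q-\bar p)$ over $\Sigma'(\bar p)$. Summing (2.9) over the block and using (2.7), we get

$$(2.10)\qquad u(q)-u(p)\le\Omega+C\Gamma .$$

In the same way,

$$(2.11)\qquad \|q-p\|^2\le\sum\bigl(2\|x_k-p\|\,\|x_{k+1}-x_k\|+\|x_{k+1}-x_k\|^2\bigr)\le C\Gamma .$$

If the chain is a single block, then $p=q$ and (2.10) is the desired inequality. Suppose that there are several blocks, and put $R=\rho(p)+\|q-p\|$. Then $\rho(q)\le R$ and $\|\bar q-\bar p\|\le2R$. Apply (2.9) to the pairs $(\bar p,p)$ and $(\bar q,q)$, and use (2.8). Since $u(\bar p)=0$ and $u(\bar q)=\omega'(\bar p,\bar q)+C_1\mu'(\bar p,\bar q)$, inequality (2.10) becomes

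$$(2.12)\qquad \omega'(\bar p,\bar q)+C_1\mu'(\bar p,\bar q)\le\lambda(p-\bar p)-\lambda(q-\bar q)+\Omega+C\Gamma+CR^2 .$$

For a complete block $R\le3\|q-p\|$, so $R^2\le C\Gamma$ by (2.11). Only the last block can be incomplete. In that case its $R$ is at most $3\rho(q)=3\rho(x_0)$, hence at most three times the $R$ of the first block, which is complete. Thus the sum of all the $R^2$ is at most $C$ times the sum of all the $\Gamma$.

Finally, add (2.12) over the blocks. The left side is nonnegative, because the points $\bar p$ form a closed chain in $Y$. The terms in $\lambda$ cancel, and (2.6) follows. ∎

We can now produce the Lyapunov function.

**THEOREM 2.7.** *Let $g_1,\dots,g_p$ and the symmetric positive definite matrix $M(x)$ be analytic near $x^*\in R^n$. There are a closed ball $B$ about $x^*$, a Lipschitz function $W:B\to R$, a bounded map $v:B\to R^n$ and a constant $C$ such that, for $x\in B$,*

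(i) *$W(x^*)=0$ and $W(x)\ge\|x-x^*\|^2$;*

(ii) *$|\nabla g_j(x)^Tv(x)-\ell(g_j(x))|\le C|g_j(x)|$ for each $j$;*

(iii) *if $x-h\in B$ and $M(x)h=\sum_jw_j\nabla g_j(x)$, then*

$$W(x-h)\le W(x)-\sum_jw_j\ell(g_j(x))+C\sum_j|w_jg_j(x)|+\lambda\bigl(M(x)^{1/2}h\bigr)+C\|h\|^2 .$$

*Proof.* Take $\iota$ from (F6) with $\iota(x^*)=0$, and let $K=\iota(B)$ for a small ball $B$. Choose a test system containing the functions $g_j\circ\iota^{-1}$, and an Euler field $\tilde v$. For $y\in K$ let $\tilde W(y)$ be the infimum of the sum in (2.6) over all finite chains in $K$ from $0$ to $y$. By Lemma 2.6, $\tilde W$ is finite and $\tilde W(0)=0$. Appending a step to a chain gives

$$(2.13)\qquad \tilde W(z)-\tilde W(y)\le\omega(y,z)+C\mu(y,z).$$

The right side is at most $C\|z-y\|$, so $\tilde W$ is Lipschitz continuous. Put $W=\tilde W\circ\iota$, and define $v$ by $\tilde v(\iota(x))=\iota'(x)v(x)$. Then (ii) is (2.3).

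The coordinates belong to the test system, so $\tilde v(y)=\ell(y)+O(\|y\|)$ by (2.1), and $\mu(y,0)\le2\|y\|^2$. Taking $z=0$ in (2.13) gives $\tilde W(y)\ge\lambda(y)-C\|y\|^2$. This yields (i) after shrinking $B$.

For (iii), take $y=\iota(x)$ and $z=\iota(x-h)=y-\iota'(x)h+O(\|h\|^2)$. Since $\lambda$ is Lipschitz on bounded sets,

$$\omega(y,z)=-v(x)^TM(x)h+\lambda\bigl(M(x)^{1/2}h\bigr)+O(\|h\|^2).$$

Each element of $\Sigma(y)$ has the form $\iota'(x)a$ with $|\nabla g_j(x)^Ta|\le|g_j(x)|$. Hence $\mu(y,z)\le\sum_j|w_jg_j(x)|+C\|h\|^2$. Now (iii) follows from (2.13) and (ii). ∎

The following condition takes the place of the inequality $V'(x)^TG(x)\ge c\|G(x)\|^2$ in [5, Theorem 2.6]. It requires no continuity of $G$.

*Definition 2.8.* Let $M$ be as in Theorem 2.7, let $H$ be a vector function analytic near $x^*$ with $H(x^*)=0$, and let $\kappa>0$. A map $G$ is *$\kappa$-regular for $(M,H)$ at $x^*$* if there are constants $c,\nu>0$ with the following property. For each $x$ near $x^*$ there is a vector $w$ such that, with $e=w^TH(x)$ and all functions evaluated at $x$,

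$$(2.14)\qquad MG=H'^Tw,\qquad c\|w\|\,\|H\|\le e,\qquad c\|H\|^\nu\le e,\qquad \nu\,G^TMG\le2\kappa e .$$

**THEOREM 2.9.** *Let $G$ be $\kappa$-regular for $(M,H)$ at $x^*$, and let $0<\underline t\le\bar t<2/\kappa$. Let $\psi$ be analytic near $x^*$, and let $x^*$ be a local minimizer of $\psi$ on $Z=H^{-1}(0)$. Then there is a $\beta>0$ such that for each neighborhood $U_0$ of $x^*$ there is a $\delta>0$ with the following property. If $t_k\in[\underline t,\bar t]$, $s_k\ge0$ and*

$$(2.15)\qquad \|x_0-x^*\|+\sum_ks_k^{1+\beta}+\sum_k\|\epsilon_k\|\le\delta,$$

*then the sequence*

$$x_{k+1}=x_k-t_kG(x_k)-s_kM(x_k)^{-1}\nabla\psi(x_k)+\epsilon_k$$

*remains in $U_0$ and converges to a point $\hat x\in Z$. If $\sum s_k=\infty$, then $\psi(\hat x)=\psi(x^*)$.*

*Proof.* Assume $\psi(x^*)=0$, and write $\psi^\pm=\max(\pm\psi,0)$. By (F5) there is an open ball $U$ about $x^*$ on which (2.14) holds and $\psi^-\le C\|H\|^\alpha$. Put

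$$\gamma=\min\{1/4,\ \alpha/(2\nu)\},\qquad 1+\beta=1/(1-\gamma).$$

Apply Theorem 2.7 to $\psi$ and the components of $H$.

If $H(x)=0$, then $e=0$ and $G(x)=0$, and the terms below that contain $e$ are read as zero. Otherwise put $L=\log(1/\|H(x)\|)$, which tends to infinity as $x\to x^*$. By (2.1) and (2.14),

$$\sum_jw_j\ell(H_j)=e\,(L+O(1)).$$

Theorem 2.7(ii) then gives $e(L-C)\le v^TMG\le C\sqrt e$. Hence $e$ and $G(x)$ tend to zero as $x\to x^*$.

The function $r^2\log(1/r)$ increases for small $r$, and $\log(1/e)\le\nu L+C$. So the last inequality in (2.14) gives, for $t\in[\underline t,\bar t]$ and $x$ near $x^*$,

$$\lambda(tM^{1/2}G)\le\tfrac12\kappa t^2e\,(L+C).$$

Let $h=tG+sM^{-1}\nabla\psi$ with $s\ge0$ small. By (2.2),

$$\lambda(M^{1/2}h)\le\lambda(tM^{1/2}G)+Cs(e^{1/4}+s^{1/2}).$$

Also $\|h\|^2\le C(e+s^2)$. Therefore Theorem 2.7(iii) yields

$$W(x-h)-W(x)\le-te\bigl[(1-\tfrac12\kappa t)L-C\bigr]+s\bigl[C|\psi|-\ell(\psi)\bigr]+Cs(e^{1/4}+s^{1/2}).$$

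Near $x^*$ the first term on the right is at most $-2e$. The second is at most $-s\psi$ if $\psi\ge0$. If $\psi<0$, it is at most $Cs|\psi|^{1/2}\le Cse^\gamma$. Young's inequality gives $Cse^\gamma\le e+C's^{1+\beta}$, and $s^{3/2}\le s^{1+\beta}$ because $\beta\le1/3$.

Since $W$ is Lipschitz continuous, there is thus a closed ball $B_1\subset U\cap U_0$ about $x^*$ such that, for small $\delta$ and $x_k\in B_1$, we have $x_{k+1}\in B$ and

$$(2.16)\qquad W(x_{k+1})\le W(x_k)-e_k-s_k\psi^+(x_k)+C\bigl(s_k^{1+\beta}+\|\epsilon_k\|\bigr).$$

By induction, $\|x_k-x^*\|^2\le W(x_k)\le C\delta$ for all $k$, and the sequence stays in $B_1$ if $\delta$ is small. This proves stability. Summing (2.16) shows that $\sum(e_k+s_k\psi^+(x_k))<\infty$. In particular $H(x_k)\to0$, so every limit point lies in $Z$.

Suppose that $\sum s_k=\infty$. Then some limit point $\hat x$ has $\psi^+(\hat x)=0$. As $\hat x\in Z\cap U$, we have $\psi(\hat x)=0$. All the hypotheses therefore hold at $\hat x$, with the same $\alpha$ and $\nu$, and hence the same $\beta$. At suitable late indices, $x_k$ is arbitrarily near $\hat x$ and the tails of the sums in (2.15) are arbitrarily small. Stability at $\hat x$ shows that the sequence eventually stays in any given neighborhood of $\hat x$. Thus $x_k\to\hat x$.

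If $\sum s_k<\infty$, let $\hat x$ be any limit point. Absorb the terms $s_kM^{-1}\nabla\psi$ into the errors, and argue in the same way with $\psi$ replaced by zero. ∎

**III. The Ben-Israel Iteration.** Throughout this section $F$ is real analytic near a least squares solution $x^*$. We write

$$A=F'(x),\qquad P=AA^+,\qquad F^*=F(x^*),\qquad \varphi=\Phi-\Phi(x^*).$$

We first treat the unmodified direction $G=A^+F$, under the condition

$$(3.1)\qquad \|PF\|^2\le2\kappa\varphi\quad\text{near }x^* .$$

This is automatic when the rank is constant. Indeed, let $K_0>0$ be a Lipschitz constant for $\nabla\Phi$, and let $\bar\lambda>0$ bound the nonzero eigenvalues of $A^TA$ from below. From $\varphi(x-\nabla\varphi/K_0)\ge0$ we get $\|\nabla\varphi\|^2\le2K_0\varphi$. So (3.1) holds with $\kappa=K_0/\bar\lambda$, and for this value $2/\kappa$ is the steplength bound in [5, Theorem 3.2].

**LEMMA 3.1.** *Assume (3.1) with $\kappa>0$, and one of the following near $x^*$:*

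(a) *$A$ has constant rank, and $M=A^TA+I-A^+A$;*

(b) *at each point the nonzero singular values of $A$ coincide, and $M=I$.*

*Then $G=A^+F$ is $\kappa$-regular for $(M,\varphi)$ at $x^*$.*

*Proof.* In case (a), $I-A^+A$ is the spectral projector of $A^TA$ for the isolated eigenvalue zero, or vanishes if $A$ is injective. Hence $M$ is analytic and positive definite. Moreover $MG=A^TF=\nabla\varphi$, and we take $w=1$.

In case (b), if $\sigma$ is the common singular value, then $A^+=A^T/\sigma^2$ and we take $w=\sigma^{-2}$. Where $A=0$ we take $w=1$.

In both cases $MG=w\nabla\varphi$, the number $w$ is bounded away from zero, and $e=w\varphi$. Finally,

$$G^TMG=wF^TAA^+F=w\|PF\|^2\le2\kappa e .$$

Thus (2.14) holds with $\nu=1$. ∎

For a general derivative, some truncation is unavoidable. If $F=(x_1^2+x_2^2,\ x_2)^T$, the first component of $A^+F$ is $(x_1^2-x_2^2)/(2x_1)$ for $x_1\neq0$, which is unbounded near the solution.

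Let $A_r$ be the sum of the first $r$ terms of a singular value decomposition $\sum\sigma_iu_iv_i^T$, where $\sigma_1\ge\sigma_2\ge\dots>0$. Fix $\Theta\ge1$. At each $x$ choose any $r$ with $1\le r\le\operatorname{rank}A$ and

$$(3.2)\qquad \|A_r^+\|\,\|PF\|\le\Theta\,\|A_r^+F\|,$$

and set $G=A_r^+F$. Where $A=0$, set $G=0$. Condition (3.2) bounds an effective condition number of the kind studied by Chan and Foulser [8].

If $\Theta\ge\sqrt{\min(m,n)}$, a choice always exists: take the $r$ that maximizes $|u_r^TF|$. Wherever $\|A\|\,\|A^+\|\le\Theta$, one may take $r=\operatorname{rank}A$, and $G$ is then the Ben-Israel direction itself.

**LEMMA 3.2.** *Let $G$ be chosen according to (3.2) near $x^*$. Assume that*

$$(3.3)\qquad \|PF^*\|\le\eta\,\|F-F^*\|\quad\text{near }x^*,\qquad 0\le\eta<\frac1{1+\Theta}.$$

*Then $G$ is $\kappa$-regular for $(I,F-F^*)$ at $x^*$ whenever*

$$(3.4)\qquad \kappa>\frac{1-\eta}{1-\eta-\Theta\eta}.$$

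*Proof.* Put $H=F-F^*$, and choose $\eta'\in(\eta,1)$ with $1-\Theta\eta/(1-\eta')\ge1/\kappa$. By Theorem 2.7(ii) and (2.1), $Av=\ell(H)+O(\|H\|)$. Applying $I-P$, we see that $\|(I-P)H\|\le C\|H\|/\log(1/\|H\|)$ where $H$ is small and nonzero. Hence, near $x^*$,

$$\|PF\|\ge\|PH\|-\|PF^*\|\ge(1-\eta')\|H\|.$$

If $H(x)=0$, then $PF=0$ by (3.3), so $G=0$ and we take $w=0$. Otherwise $A\ne0$, and we put $w=(A_r^+)^TG$. Then $A^Tw=G$, $Pw=w$ and $w^TF=\|G\|^2$. By (3.2),

$$\|w\|\,\|H\|\le\frac{\|A_r^+\|\,\|G\|\,\|PF\|}{1-\eta'}\le\frac{\Theta\|G\|^2}{1-\eta'} .$$

Therefore

$$e=\|G\|^2-w^TPF^*\ge\|G\|^2-\eta\|w\|\,\|H\|\ge\|G\|^2/\kappa .$$

Also $\|G\|\ge\|PF\|/(\Theta\|A\|)$, which is at least a constant times $\|H\|$. Thus (2.14) holds with $\nu=2$. ∎

We call $x^*$ a *local minimum norm solution* if $\|x^*\|\le\|x\|$ for all least squares solutions $x$ near $x^*$. We may now state the main result.

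**THEOREM 3.3.** *Let $F$ be real analytic near the least squares solution $x^*$. Let $G$, $M$ and $\kappa$ be as in case (a) or (b) of Lemma 3.1, or else (c) as in Lemma 3.2 with $M=I$. Let $0<\underline t\le\bar t<2/\kappa$, and let $U_0$ be a neighborhood of $x^*$.*

(i) *There is a $\delta>0$ such that, if $t_k\in[\underline t,\bar t]$ and $\|x_0-x^*\|+\sum\|\epsilon_k\|\le\delta$, the sequence*

$$x_{k+1}=x_k-t_kG(x_k)+\epsilon_k$$

*remains in $U_0$ and converges to a least squares solution $\hat x$ with $\|F(\hat x)\|=\|F^*\|$.*

(ii) *Suppose also that $x^*$ is a local minimum norm solution. There are $\beta,\delta>0$ such that, if $t_k\in[\underline t,\bar t]$, $s_k\ge0$, $\sum s_k=\infty$ and (2.15) holds, the sequence (1.4) remains in $U_0$ and converges to a local minimum norm solution $\hat x$ with*

$$\|F(\hat x)\|=\|F^*\|,\qquad \|\hat x\|=\|x^*\|.$$

*Proof.* Shrink $U_0$ to an open ball on which $\varphi\ge0$ and, in part (ii), on which no least squares solution has smaller norm than $x^*$. By Lemmas 3.1 and 3.2, $G$ is $\kappa$-regular with $H=\varphi$ or $H=F-F^*$. In either case $\varphi$ vanishes on $Z\cap U_0$, so these points are least squares solutions.

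Apply Theorem 2.9, with $\psi=0$ for (i) and $\psi(x)=\frac12\|x\|^2$ for (ii), to a closed ball about $x^*$ contained in $U_0$. ∎

The choice $s_k=s/(k+1)$ with small $s>0$ is admissible in (ii), whatever the value of $\beta$. In case (a) the correction in (1.4) is

$$s_k(I-A^+A)x_k+s_kA^+(A^+)^Tx_k .$$

Its first term is a damped form of the correction in (1.3). In cases (b) and (c) it is simply $s_kx_k$. If the hypotheses hold at each point of a compact set of solutions, a finite covering gives one interval of steplengths and one compact neighborhood of that set for part (i), as in [5, Theorem 3.3]. Part (i) in case (a) without errors is the known consequence of [1] mentioned in the introduction.

To illustrate case (b), let $f$ be any analytic function with $f(x^*)=0$, let $\rho>0$, and put

$$F=(\sin f,\ \rho-\cos f)^T.$$

The rank of $F'$ drops to zero at the critical points of $f$, and the residual $|\rho-1|$ can be arbitrarily large. Since $\varphi=\rho(1-\cos f)$ and $\|PF\|\le\rho|\sin f|$, condition (3.1) holds with $\kappa=\rho$. For $f=x_1$ the iteration is $x_1\mapsto x_1-t\rho\sin x_1$, whose fixed point $0$ is repelling when $t>2/\rho$. Thus the bound $2/\kappa$ in cases (a) and (b) cannot be increased.

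To illustrate case (c), let $f$ be any analytic vector function with $f(x^*)=0$, and put $F=(f,\ b+\frac12\|f\|^2)$. The range of $F'$ consists of vectors $(u,f^Tu)$, so $\|PF^*\|\le|b|\,\|f\|$. Hence (3.3) holds with $\eta=|b|$ when $|b|<1/(1+\Theta)$, however singular $f'$ may be. Unit steps are allowed when $|b|<1/(1+2\Theta)$.

Conditions such as (3.1) and (3.3) cannot be omitted: for $F(x)=1+x^2$ the direction $G=(1+x^2)/(2x)$ is unbounded near the solution. Nor can analyticity be weakened to infinite differentiability. The function

$$F(x)=\exp(-x^{-2})\,(2+\sin x^{-3}),\qquad F(0)=0,$$

satisfies the other hypotheses of case (b) with $\kappa=1$. But $F'/F$ changes sign infinitely often as $x\to0$, so $G$ is again unbounded.

Theorem 3.3 does not cover the Ben-Israel direction when the derivative is arbitrary and the residual is large as well. The minimum norm problem can nevertheless be solved locally there. Take the Levenberg-Marquardt matrix $M=\theta I+A^TA$ with fixed $\theta>0$, and $G=M^{-1}A^TF$. Then

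$$G^TMG\le\|\nabla\varphi\|^2/\theta\le2(K_0/\theta)\varphi,$$

so (2.14) holds with $H=\varphi$, $w=\nu=1$ and $\kappa=K_0/\theta$. With this $G$ and $M$, both conclusions of Theorem 3.3 hold for every analytic $F$, with no condition on the rank or the residual.

**IV. Acknowledgements.** Several ideas used above come from elsewhere. The Lyapunov approach to this iteration, and the correction (1.3), are due to Boggs [5]. Selecting a nearest solution by a vanishing correction goes back, for nonexpansive maps, to Halpern [12]. Lemmas 2.1 and 2.4 are forms of estimates from the theory of Lipschitz stratifications of Mostowski [14] and Parusiński [15]. Lai and Song [13] study subgradient sequences by projecting them onto the strata of such a stratification, and the reduction in Lemma 2.6 is in the same spirit. The passage from a cyclic inequality to a potential in Theorem 2.7 follows Rockafellar [17].
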